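# When one uncoordinated order forces conditional independence in neuronal assemblies: a rigidity analysis of marked point process models

Claude

*Autonomous unpublished manuscript*

## Abstract

Marked point process models are used to test, order by order, whether simultaneous spikes occur at the rate expected of independent neurons given the ensemble history. This presupposes that an assembly can be exogenously coordinated at some orders and not at others. We ask whether the models allow it. Without history they do, provided the expected number of spikes per bin is not one. At that value, strongly dependent assemblies can satisfy every higher-order null hypothesis. With history, the answer changes. In the multinomial generalized linear model for $C$ neurons with constant parameters, the null hypothesis at any one order $r<C$ forces each neuron to follow a logistic model. With at least $2C$ lags, and for almost every value of the couplings in these logistic models, it also forces conditional independence, and hence the null hypothesis at every order. For neurons driven only by their own history, $2C$ is optimal within a factor $2+o(1)$ for fixed $r$. Near almost every independent model, two lags already force coordination at any order to appear, in proportional size, at every order below $C$. We also give a closed-form alternative model in which the orders can be tested separately.

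## Author summary

Neurons may fire together because of their recent activity or because of an input that was not recorded. A recent method separates these explanations for pairs, triplets and larger groups in turn. We show that, when firing rates depend on the past in a sufficiently varied way, the model behind the method ties these questions together. If it gives exactly the chance rate to all groups of one size, short of the whole assembly, it must do so for groups of every size. We determine how varied the dependence must be and describe a model without this constraint.

## Introduction

Coordinated spiking is usually described by its order, the number of neurons that take part. Maximum entropy models give each order its own parameters, so pairwise and higher-order structure can be assessed separately [1–3]. Point process generalized linear models (GLMs) capture the effects of spiking history, but treat neurons as conditionally independent [4]. Marked point process (MkPP) models [5, 6] and log-linear point process models [7, 8] accommodate both history and simultaneous spikes.

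Mukherjee and Babadi [9, 10] developed an inference framework on the multinomial GLM (mGLM) of [6]. They assign each simultaneous spiking event an *exogenous factor*, which compares its log-odds with those of independent neurons having the same conditional rates. Their null hypothesis at order $r$ says that the factors of all $r$-neuron events vanish, and it is tested for each $r$ in turn. The conditional rates, however, are nonlinear functions of the parameters of all events. It is therefore unclear whether the hypotheses for different orders can hold or fail separately.

The closest statistical literature concerns marginalization of log-linear models. Collapsibility theory describes when coefficients survive marginalization, or when all members of a log-linear model have log-linear margins [11–13]. Marginal models specify the margins directly [14], and parameterizing the same effect in two margins can destroy smoothness [15]. Independent logistic responses are known to be both jointly log-linear and marginally logistic (see, e.g., [16]). Our question requires a converse for an individual distribution with finitely many covariate values. We are not aware of such a converse.

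We prove one under an explicit richness condition on the history couplings. We show that the richness required is optimal up to a factor polynomial in $C$, and we obtain a local version for histories of two or more lags. One step of the main proof is a rank bound for multiples of a product of polynomials, of the kind established by Forbes, Shpilka, Tzameret and Wigderson [17]. The new steps are the passage from finitely many histories to a polynomial identity, and the analysis of the extremal case.

## Materials and methods

This section defines the models, the hypotheses and the richness condition. Notation is collected in Table 1, and proofs are given in supporting information (S1 Appendix). Throughout, $C\ge2$ and parameters are constant in time.

**Table 1. Notation**

| Notation | Definition |
|---|---|
| $S\subseteq\{1,\dots,C\}$ | Set of neurons spiking in a bin; a *mark* if nonempty |
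| $\mathbf 1_S$ | Indicator vector of $S$ |
| $\xi^S$ | The product $\prod_{c\in S}\xi_c$ |
| $\mathcal K_r$ | Marks with $r$ elements |
| $x\in\{0,1\}^d$ | Ensemble history over $p$ lags, $d=Cp$ |
| $x_{c,l}$ | Spike of neuron $c$ at lag $l$ |
| $\lambda_c$, $o_c$ | Spiking probability and odds of neuron $c$ |
| $\Lambda=\sum_c\lambda_c$ | Expected number of spikes in a bin |
| $Q$ | Law of independent neurons with rates $\lambda_c$ |
| $\gamma_S$ | Exogenous factor of mark $S$ |

### Marked point process model and exogenous factors

The mGLM of [6, 10] is

$$
P_x(S)=\frac{w_S(x)}{\sum_T w_T(x)},\qquad w_\emptyset=1,\qquad w_S(x)=e^{\mu_S+\theta_S^\top x}\quad(S\ne\emptyset). \tag{1}
$$

The history-independent model has every $\theta_S=0$. Pruning a rare mark [10, 18] means setting $w_S=0$. Models are unpruned unless stated otherwise.

The rate of neuron $c$ is $\lambda_c(x)=\sum_{S\ni c}P_x(S)$, and its odds are $o_c=\lambda_c/(1-\lambda_c)$. Following Eqs. (12)–(17) of [10], the exogenous factor of $S$ at history $x$ is

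$$
\gamma_S(x)=\log\frac{P_x(S)}{P_x(\emptyset)}-\sum_{c\in S}\log o_c(x). \tag{2}
$$

The neurons are *conditionally independent* if $P_x=Q_x$ for every $x$.

### The null hypothesis at order $r$

Absence of $r^{\text{th}}$-order exogenous coordination is the hypothesis

$$
H_0^{(r)}:\quad \gamma_S(x)=0\quad\text{for all } S\in\mathcal K_r \text{ and all } x. \tag{3}
$$

The estimator in [10] averages $\gamma_S(x_t)$ over windows of $W$ bins. Requiring this average to vanish for every spike sequence is equivalent to (3). Indeed, shifting the window by one bin gives $\gamma_S(x_t)=\gamma_S(x_{t+W})$ for every sequence. Iterating until the two histories no longer overlap shows that $\gamma_S$ is constant, and hence zero.

### Richness of history couplings

The rates are *logistic* if

$$
\log o_c(x)=b_c+a_c^\top x,\qquad c=1,\dots,C. \tag{4}
$$

The $C\times d$ matrix $A$ with rows $a_c^\top$ is the *coupling matrix*. It is a *self-history* matrix if each neuron depends only on its own spikes.

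A subset of $\mathbb R^C$ is *$K$-rich* if no nonzero polynomial of degree less than $K$ in each variable vanishes on it. A grid with $K$ values on each axis is an example. The matrix $A$ is *$K$-rich* if the covariates can be split as $x=(u,v)$ so that both sets

$$
\bigl\{(e^{a_c^\top(u,0)})_{c=1}^C\bigr\}_u,\qquad \bigl\{(e^{a_c^\top(0,v)})_{c=1}^C\bigr\}_v \tag{5}
$$

are $K$-rich.

**Lemma 1.** *If $p\ge2k$, then Lebesgue-almost every $A$ is $2^k$-rich. The same holds within any sparsity pattern that lets each neuron depend on its own first $2k$ lags.*

For an explicit example, take self-history filters $-g_cq_c^{\,l}$, $l=1,\dots,2k$, with $g_c>0$ and $0<q_c\le1/2$. Each half of such a refractory filter has distinct subset sums, so the sets (5) are grids and $A$ is $2^k$-rich.

## Results

We first treat the history-independent model, then prove rigidity of the history-dependent model, and then examine shorter histories. Finally, we construct a history-dependent model without the rigidity.

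### Orders are separately adjustable without history

**Theorem 1.** *Fix rates $\lambda\in(0,1)^C$, and consider strictly positive distributions $P$ with these rates.*

*(i) If $\Lambda\ne1$, the factors $(\gamma_S)_{|S|\ge2}$ determine $P$ through*

$$
\begin{aligned}
P(\emptyset)&=\rho\,Q(\emptyset),\\
P(S)&=\rho\,e^{\gamma_S}Q(S)\qquad(|S|\ge2),\\
P(\{c\})&=\lambda_c-\sum_{S\ni c,\ |S|\ge2}P(S),
\end{aligned} \tag{6}
$$

*where*

$$
\rho=\frac{1-\Lambda}{1-\Lambda-\Gamma},\qquad \Gamma=\sum_{|S|\ge2}(|S|-1)\,Q(S)\,(e^{\gamma_S}-1). \tag{7}
$$

*Every sufficiently small vector $(\gamma_S)_{|S|\ge2}$ occurs, and the zero vector gives $P=Q$.*

*(ii) If $\Lambda=1$, let $E$ give probability $\lambda_c$ to each singleton $\{c\}$. All factors of order at least two vanish if and only if $P=\rho Q+(1-\rho)E$ for some $\rho>0$. Every $\rho\in(0,1]$ occurs.*

When $\Lambda\neq1$, any chosen subset of the orders $2,\dots,C$ can thus be coordinated while the others are not. When $\Lambda=1$, an assembly can be arbitrarily close to winner-take-all firing and still satisfy every higher-order null hypothesis.

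### One uncoordinated order forces independence with rich history

Our main result is the following.

**Theorem 2.** *Let $\mathcal B$ be a set of marks whose indicator vectors span $\mathbb R^C$, for example $\mathcal B=\mathcal K_r$ with $1\le r\le C-1$. Suppose that in the mGLM (1), $\gamma_S(x)$ does not depend on $x$ for any $S\in\mathcal B$. Then the rates are logistic. If their coupling matrix is $K$-rich for some $K>2^{C-1}$, then the neurons are conditionally independent, and all exogenous factors vanish.*

Conditions on just $C$ marks therefore determine the factors of all $2^C-1$ marks. Combining Theorem 2 with Lemma 1 gives the following.

**Corollary 2.1.** *Let $p\ge2C$. Every mGLM that satisfies $H_0^{(r)}$ for some $r\le C-1$ either is conditionally independent or has its coupling matrix in a fixed set of measure zero. The same holds within each sparsity pattern of Lemma 1 with $k=C$.*

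Genericity here concerns only the single-neuron couplings $A$. The parameters $(\mu_S,\theta_S)$ are otherwise unrestricted and need not be close to independence. The exceptional set contains $A=0$, in agreement with Theorem 1.

The restriction $r\le C-1$ is needed to obtain logistic rates. For $C=2$, the choice $w_{\{1,2\}}=1$ gives $\gamma_{\{1,2\}}=0$ for arbitrary $w_{\{1\}}$ and $w_{\{2\}}$.

Pruning does not remove the constraint, even if the hypothesis is imposed only on histories that the pruned model can generate.

**Corollary 2.2.** *Let $p\ge2C^2$. Suppose all singleton marks are retained, at least one mark is pruned, and the indicator vectors of the retained marks of order $r$ span $\mathbb R^C$. If the factors of these marks vanish on all attainable histories, then the rates are logistic on those histories, and $A$ lies in a fixed set of measure zero.*

### Weak coordination spreads across orders with two lags

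Near independence, a much shorter history suffices and the conclusion is stable. Write

$$
\|\gamma\|_r=\max_{x,\ S\in\mathcal K_r}|\gamma_S(x)|,\qquad \|\gamma\|=\max_{1\le r\le C}\|\gamma\|_r .
$$

Let $\omega(b,A)$ be the mGLM parameter of conditionally independent neurons with rates (4).

**Theorem 3.** *(i) Let $p\ge2$. For almost every $(b,A)$, there are $\kappa>0$ and a neighborhood of $\omega(b,A)$ in the full mGLM parameter space on which*

$$
\|\gamma\|_r\ \ge\ \kappa\,\|\gamma\|,\qquad r=1,\dots,C-1. \tag{8}
$$

*(ii) Let $p=1$ and $2^C>(C+1)\bigl(1+\binom Cr\bigr)$. For every $(b,A)$ and every $\kappa>0$, the inequality (8) at order $r$ fails arbitrarily close to $\omega(b,A)$.*

For $r=2$, the condition in (ii) holds whenever $C\ge9$. For these assemblies, two lags is the exact threshold for (8).

### Exponential richness is necessary

In view of Theorem 3, one might expect two lags to suffice globally. For self-history couplings they do not, because further solutions appear far from independence.

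**Theorem 4.** *Let $p\geq 1$, and suppose each $a_c^\top x$ takes at most $L$ values. Let $b\in\mathbb R^C$, and let $\mathcal B$ be a set of marks with*

$$
40\,Cd^2\,(L+|\mathcal B|)\le2^C. \tag{9}
$$

*For all sufficiently small $\varepsilon>0$, there is an mGLM with $\log o_c(x)=b_c+\varepsilon a_c^\top x$ in which $\gamma_S\equiv0$ for all $S\in\mathcal B$, but $P_x\ne Q_x$ for every $x$.*

**Corollary 4.1.** *Fix $r$ and let $C$ be sufficiently large. Conditionally dependent mGLMs satisfying $H_0^{(r)}$ exist in both of the following cases:*

*(i) for some $K$-rich coupling matrix with $K\ge2^{C-11}/C^5$;*

*(ii) for every matrix in a nonempty open set of self-history matrices, whenever $1\le p\le C-5\log_2C-7$.*

The richness in Theorem 2 is thus optimal within a factor $O(C^5)$. For self-history couplings, the shortest history for which Corollary 2.1 holds at order $r$ lies between $C-O(\log C)$ and $2C$.

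### A history-dependent model with separately testable orders

Theorem 1 supplies a replacement for the link function (1). Take logistic rates (4) and constant factors $(\gamma_S)_{|S|\ge2}$, and define $P_x$ by (6)–(7) with $\lambda=\lambda(x)$. Let $\Theta$ be the open set of parameters $(b,A,\gamma)$ for which, at every history, $\Lambda(x)\ne1$ and these probabilities are defined and positive.

**Proposition 5.** *For almost every $(b,A)$, the set $\Theta$ contains a neighborhood of $(b,A,0)$. For $2\le r\le C$, the hypothesis $H_0^{(r)}$ sets exactly $\binom Cr$ coordinates to zero. At any point of $\Theta$ satisfying it, the deviance difference, evaluated at consistent roots of the likelihood equations, converges in distribution to $\chi^2\bigl(\binom Cr\bigr)$ as the length of a single recording grows.*

This model has $Cd+2^C-1$ parameters, compared with $(2^C-1)(d+1)$ for the mGLM. For couplings as rich as in Theorem 2, it meets the mGLM only at $\gamma=0$.

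## Discussion and concluding remarks

### Relations to marginal and log-linear models

The proof of Theorem 2 gives a general statement about regression. A multinomial logit model for binary responses, whose margins are logistic with sufficiently rich coefficients, is the independence model. Dependence can therefore coexist with such margins only outside the mGLM.

Combining marginal regressions with separate association parameters is an established idea, both in statistics [14, 19] and in spike train analysis [7, 8]. Eqs. (6)–(7) realize it in closed form for the factors of [10].

### Insights into exogenous coordination

Under the assumptions of Theorem 2, the hypotheses $H_0^{(2)},\dots,H_0^{(C-1)}$ describe the same models. Tests of them may be sensitive to different alternatives. A finding of coordination at one of these orders and not another should nevertheless be read as a statement about effect size or power. The theorem also shows that the factors of such an order cannot all be constant in the history unless they vanish.

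Theorem 1 bears on the choice of bin size. Its proof gives

$$
\Gamma=(1-\Lambda)\bigl(1-Q(\emptyset)/P(\emptyset)\bigr).
$$

An assembly that is silent more often than independent neurons thus has a positive weighted net effect $\Gamma$ below one spike per bin, and a negative one above it.

These results concern the hypotheses themselves. They do not determine the finite-sample behavior of the adaptive procedure in [10].

### Extensions

The key step, Proposition A below, uses only that the log-odds are additive across two blocks of covariates. It therefore also applies to stimuli and to nonlinear features within each block.

Two questions remain open. We do not know whether Corollary 2.1 holds for generic *dense* couplings with a number of lags independent of $C$. We also have no explicit bound on $\kappa$ in (8).

## Supporting information

### S1 Appendix. Proofs of the theoretical results

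#### Proof of Lemma 1

Split the covariates into lags $1,\dots,k$ and the rest. Let $A^*$ be the self-history matrix with

$$
a_c^\top x=\sum_{l=1}^k2^{l-1}\,(x_{c,l}+x_{c,k+l}). \tag{10}
$$

Both sets (5) are then grids with $2^k$ values on each axis, so $A^*$ is $2^k$-rich.

A finite set is $K$-rich exactly when the matrix evaluating the $K^C$ admissible monomials on it has full column rank. For the sets (5), the minors of this matrix are real analytic in $A$. A minor that is nonzero at $A^*$ is nonzero almost everywhere on any linear space containing $A^*$. ∎

#### Proof of Theorem 1

Put $\rho=P(\emptyset)/Q(\emptyset)$. The first two lines of (6) restate (2), and the third says that the rates are $\lambda$. The numbers (6) sum to one exactly when

$$
P(\emptyset)-\sum_{|S|\ge2}(|S|-1)P(S)=1-\Lambda .
$$

The distribution $Q$ also satisfies this identity, so the condition becomes

$$
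\rho\,(1-\Lambda-\Gamma)=1-\Lambda. \tag{11}
$$

If $\Lambda\ne1$, this gives (7). Conversely, (6)–(7) give $Q$ at $\gamma=0$. By continuity they give a positive distribution for small $\gamma$, and it has the prescribed rates and factors.

If $\Lambda=1$ and $\gamma=0$, then (11) holds for every $\rho$, and (6) reads $P=\rho Q+(1-\rho)E$. This is positive for $0<\rho\le1$. ∎

#### Rigidity of the history-dependent model

Let $N=2^C$, and index $\mathbb R^N$ by the sets $S$. Let $\Pi_c^1$ and $\Pi_c^0$ be the projections onto the coordinates with $c\in S$ and $c\notin S$, respectively. The following lemma extends solutions from a rich set to all of $\mathbb R^C$.

**Lemma 2.** *Let $M(\xi)=M_0+\sum_c\xi_cM_c$ be a real matrix with $N$ columns, where each $M_c$, $c\ge1$, has at most $N/2$ nonzero columns. Let $\mathcal T$ be $K$-rich with $K>N/2$. There is $\xi^*\in\mathcal T$ such that every $y\in\ker M(\xi^*)$ equals $Y(\xi^*)$ for a polynomial vector $Y$ with $M(\xi)Y(\xi)\equiv0$.*

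*Proof.* Let $R$ be the rank of $M$ over the field of rational functions. The case $R=0$ is trivial. Otherwise choose a nonzero $R\times R$ minor $\Delta(\xi)$. Its degree in each variable is at most $N/2$, so $\Delta(\xi^*)\ne0$ for some $\xi^*\in\mathcal T$.

Given $y\in\ker M(\xi^*)$, hold fixed its coordinates outside the columns of the minor. Solve the $R$ rows of the minor for the other coordinates by Cramer's rule. The resulting rational vector equals $y$ at $\xi^*$. It solves every row, since these $R$ rows span the row space. Multiply it by $\Delta(\xi)/\Delta(\xi^*)$ to obtain $Y$. ∎

**Proposition A.** *Let $U,V$ be finite sets. Let $y(u),z(v)\in\mathbb R^N$ be nonnegative, with $y_\emptyset=z_\emptyset=1$. Let $\tau(u),\sigma(v)\in(0,\infty)^C$, where $\tau(U)$ and $\sigma(V)$ are $K$-rich and $K>N/2$. Suppose that*

$$
\langle\Pi_c^1y(u),z(v)\rangle=\tau_c(u)\sigma_c(v)\,\langle\Pi_c^0y(u),z(v)\rangle \tag{12}
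$$

*for all $c,u,v$. Then $y_S(u)z_S(v)=\tau(u)^S\sigma(v)^S$ for all $S,u,v$.*

*Proof.* **Step 1: polynomial continuation.** Let $M(\xi)$ have one row for each pair $(c,v)$, given by the linear form

$$
y\mapsto\langle(\Pi_c^1-\xi_c\sigma_c(v)\Pi_c^0)y,\ z(v)\rangle .
$$

The variable $\xi_c$ occurs only in the $N/2$ columns with $c\notin S$. By (12), $y(u)\in\ker M(\tau(u))$ for every $u$. Lemma 2 gives $u^*\in U$ and a polynomial vector $Y$ with $Y(\tau(u^*))=y(u^*)$ and

$$
\langle\Pi_c^1Y(\xi),z(v)\rangle=\xi_c\sigma_c(v)\,\langle\Pi_c^0Y(\xi),z(v)\rangle \tag{13}
$$

for all $c,\xi,v$.

Next, expand $\langle(\Pi_c^1-\xi_c\zeta_c\Pi_c^0)Y(\xi),z\rangle$ in monomials of $\xi$, for each $c$. The coefficients are linear forms in $z$ and are affine in $\zeta$. The variable $\zeta_c$ multiplies only coordinates with $c\notin S$. By (13), these forms vanish at $z=z(v)$ when $\zeta=\sigma(v)$. A second application of Lemma 2 gives $v^*\in V$ and a polynomial vector $Z$ with $Z(\sigma(v^*))=z(v^*)$ and

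$$
\langle\Pi_c^1Y(\xi),Z(\zeta)\rangle=\xi_c\zeta_c\,H_c(\xi,\zeta),\qquad H_c:=\langle\Pi_c^0Y(\xi),Z(\zeta)\rangle. \tag{14}
$$

The polynomial $H=\langle Y(\xi),Z(\zeta)\rangle$ is nonzero, because it takes the value $\langle y(u^*),z(v^*)\rangle\ge1$. By (14), $H=(1+\xi_c\zeta_c)H_c$ for every $c$. These factors are pairwise coprime, so for some nonzero polynomial $G$,

$$
H=G\prod_c(1+\xi_c\zeta_c),\qquad H_c=G\prod_{c'\ne c}(1+\xi_{c'}\zeta_{c'}). \tag{15}
$$

**Step 2: a basis of $\mathbb R^N$.** For $\alpha,\beta\in(\mathbb R\setminus\{0\})^C$ and sets $I,J$ of neurons, define

$$
\xi[I]_c=\begin{cases}\beta_c,&c\in I,\\ \alpha_c,&c\notin I,\end{cases}\qquad
\zeta[J]_c=\begin{cases}-1/\alpha_c,&c\in J,\\ -1/\beta_c,&c\notin J.\end{cases}
$$

If $c$ lies in exactly one of $I$ and $J$, then $1+\xi[I]_c\zeta[J]_c=0$. The $N\times N$ matrix with entries $H(\xi[I],\zeta[J])$ is therefore diagonal.

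As $(\alpha,\beta)$ varies, $(\xi[I],\zeta[I])$ runs over all points with nonzero coordinates. Each diagonal entry is thus a nonzero Laurent polynomial in $(\alpha,\beta)$. Also $Y_\emptyset\not\equiv0$. Hence there is a nonempty open set $\Omega$ of pairs $(\alpha,\beta)$ on which the matrix is invertible and $Y_\emptyset(\alpha)\ne0$. On $\Omega$, the vectors $Z(\zeta[J])$ form a basis of $\mathbb R^N$.

**Step 3: the form of $Y$.** Fix $(\alpha,\beta)\in\Omega$ and a neuron $c$. Let $\mathcal L$ be the orthogonal complement of the vectors $Z(\zeta[J])$ with $J\notin\{\emptyset,\{c\}\}$. By Step 2, $\dim\mathcal L=2$.

Let $\alpha(s)$ be $\alpha$ with its $c^{\text{th}}$ coordinate replaced by $s$. Each of these sets $J$ contains some $c'\ne c$, so $H_c(\alpha(s),\zeta[J])=0$ by (15). By (14), both $\Pi_c^0Y(\alpha(s))$ and $\Pi_c^1Y(\alpha(s))$ lie in $\mathcal L$.

At $s=\alpha_c$ both vectors are nonzero, since $H_c(\alpha,\zeta[\emptyset])\ne0$. They have disjoint supports, so they form a basis of $\mathcal L$. Comparing supports gives scalars $\phi_0(s),\phi_1(s)$ with

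$$
\Pi_c^iY(\alpha(s))=\phi_i(s)\,\Pi_c^iY(\alpha),\qquad i=0,1 .
$$

Pairing with $Z(\zeta[\emptyset])$ and using (14) gives $\phi_1(s)=\phi_0(s)\,s/\alpha_c$.

It follows that the rational function $Y_S(\xi)/(\xi^SY_\emptyset(\xi))$ is constant along $\alpha(s)$ for $s$ near $\alpha_c$. This holds for every $c$ and for all $\alpha$ in a nonempty open set. The function is therefore a constant $\nu_S$, and

$$
Y_S(\xi)=\nu_S\,\xi^S\,Y_\emptyset(\xi),\qquad \nu_\emptyset=1. \tag{16}
$$

**Step 4: return to the histories.** Substitute (16) into (13) and cancel $Y_\emptyset$. For each $v$, the polynomial $\sum_S\nu_Sz_S(v)\xi^S$ is then divisible by every $1+\sigma_c(v)\xi_c$. It is multiaffine with constant term one, so it equals their product. Hence $\nu_Sz_S(v)=\sigma(v)^S$, and in particular $\nu_S\ne0$.

Now fix $u$. By (12),

$$
\sum_S\nu_S^{-1}y_S(u)\,\zeta^S=(1+\tau_c(u)\zeta_c)\sum_{S\not\ni c}\nu_S^{-1}y_S(u)\,\zeta^S
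$$

for all $\zeta\in\sigma(V)$. Both sides are multiaffine, so by richness the identity holds for all $\zeta$. The same divisibility argument gives $y_S(u)=\nu_S\tau(u)^S$. Multiplying by $z_S(v)$ completes the proof. ∎

#### Proof of Theorem 2

For $1\le r\le C-1$, the span of the indicator vectors of $\mathcal K_r$ contains every difference of two unit vectors. It also contains a vector with nonzero coordinate sum, so it is $\mathbb R^C$.

For $S\in\mathcal B$, the function $\sum_{c\in S}\log o_c=\log w_S-\gamma_S$ is affine in $x$. Since these $\mathbf 1_S$ span $\mathbb R^C$, each $\log o_c$ is affine. This proves (4).

Take the split $x=(u,v)$ provided by richness. With $\mu_\emptyset=0$ and $\theta_\emptyset=0$, set

$$
y_S(u)=e^{\theta_S^\top(u,0)},\quad z_S(v)=e^{\mu_S+\theta_S^\top(0,v)},\quad
\tau_c(u)=e^{a_c^\top(u,0)},\quad \sigma_c(v)=e^{b_c+a_c^\top(0,v)} .
$$

Rescaling coordinates by $e^{b_c}$ preserves richness, and (12) is the definition of $o_c$. Proposition A gives $w_S(x)=o(x)^S$, which is $P_x=Q_x$. ∎

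#### Proof of Corollary 2.2

The rates are logistic on attainable histories by the argument above. These histories include zero and all unit vectors, so they determine $A$. Split the lags into two blocks, each of length at least $C^2$. The attainable histories then form a product $U\times V$.

In each block, reserve $C$ lags for each neuron, with no lag reserved twice. Consider the self-history matrix with weights $1,2,\dots,2^{C-1}$ at the reserved lags and zero elsewhere. Histories with at most one spike per bin are attainable, and they already produce grids with $2^C$ values on each axis. As in Lemma 1, $\tau(U)$ and $\sigma(V)$ are therefore $2^C$-rich for almost every $A$.

For such $A$, apply Proposition A with $y_S=z_S=0$ on pruned marks. It gives $w_S>0$ for every $S$, a contradiction. ∎

#### Proof of Theorem 3

For a vector $g=(g_S)$, define the multiaffine polynomial

$$
F_g(\lambda)=\sum_Sg_S\prod_{c\in S}\lambda_c\prod_{c\notin S}(1-\lambda_c).
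$$

Perturb $\log w_S$ at $\omega(b,A)$ in a direction $g_S(x)$ that is affine in $x$, with $g_\emptyset=0$. The derivative of $\log o_c$ is the difference between the conditional means of $g_S(x)$ given $c\in S$ and given $c\notin S$. Under independence, this is $\partial_cF_{g(x)}(\lambda(x))$. The derivative of $\gamma$ is therefore

$$
(Dg)_S(x)=g_S(x)-\sum_{c\in S}\partial_cF_{g(x)}(\lambda(x)). \tag{17}
$$

Let $\Phi$ be the linear map $g\mapsto\bigl(\partial_cF_{g(x)}(\lambda(x))\bigr)_{c,x}$.

*Generic injectivity of $\Phi$ for $p\ge2$.* The entries of $\Phi$ are analytic in $(b,A)$, so one example suffices. Take $\log o_c=x_{c,1}+x_{c,2}$. Write $F_{g(x)}=F_0+\sum_jx_jF_j$, where each polynomial vanishes at $\lambda=0$. Then $\Phi g=0$ reads

$$
\partial_cF_0(\lambda(x))+\sum_jx_j\,\partial_cF_j(\lambda(x))=0. \tag{18}
$$

Suppose that $j$ has lag greater than two, or that $j\in\{(c,1),(c,2)\}$. Flipping $x_j$ changes none of the derivatives in (18), so $\partial_cF_j(\lambda(x))=0$ for all $x$. The rates range over a grid with three values on each axis, so $\partial_cF_j\equiv0$. Thus $F_j=0$ at lags greater than two, and $F_{c,l}$ does not involve $\lambda_c$.

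The functions $1,\lambda_c,x_{c,1},x_{c,2}$ are linearly independent on $\{0,1\}^2$, by strict concavity of the logistic function on $[0,2]$. Products containing one such function for each neuron are therefore linearly independent. In (18), $\partial_cF_0$ uses only products with no $x$-factor. The term $x_{c',l}\,\partial_cF_{c',l}$ uses only products whose sole $x$-factor is $x_{c',l}$. Each term must vanish separately. All the polynomials are hence constant, and $g=0$.

*Part (i).* Use coordinates $\log w_S=\sum_{c\in S}h_c+g_S$, where $h_c$ and $g_S$ are affine in $x$ and $g_S=0$ for $|S|\le1$. Assume $\Phi$ is injective, and suppose that $Dg$ vanishes on $\mathcal K_r$.

By (17) and the spanning property, $\ell_c(x)=\partial_cF_{g(x)}(\lambda(x))$ is affine. Then $\tilde g_S=g_S-\sum_{c\in S}\ell_c$ satisfies $\Phi\tilde g=0$, so $\tilde g=0$. Its singleton coordinates give $\ell=0$, and hence $g=0$. The order-$r$ part of $D$ is thus injective in $g$.

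The map $(h,g)\mapsto\gamma$ is smooth and vanishes whenever $g=0$. Hence $\gamma=Dg+o(|g|)$ as $(h,g)$ tends to $\omega(b,A)$. On a small neighborhood, $\|\gamma\|_r\ge\kappa_0|g|$ and $\|\gamma\|\le\kappa_1|g|$ for positive constants $\kappa_0,\kappa_1$. This gives (8).

*Part (ii).* For $p=1$, the map $\Phi$ has $C2^C$ components. The directions $g$ that vanish on $\emptyset$ and on $\mathcal K_r$ form a space of dimension

$$
(C+1)\Bigl(2^C-1-\binom Cr\Bigr)>C2^C .
$$

Some nonzero $g$ in this space has $\Phi g=0$. Moving by $\varepsilon g$ gives $\gamma=\varepsilon g+O(\varepsilon^2)$, so $\|\gamma\|_r/\|\gamma\|\to0$. ∎

#### Proof of Theorem 4

Call the exponential of an affine function of $x$ a *product function*. Put $\hat S=(1,\mathbf 1_S)\in\mathbb R^{C+1}$. Let $\bar Q$ be the independent law at $\varepsilon=0$, and let $q=\bar Q(\emptyset)$. Write $\lambda(x)$ and $o(x)$ for the prescribed rates and odds.

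Set $P_x(S)=q\,o(x)^S$ for $S\in\mathcal B\cup\{\emptyset\}$, and let $\mathcal R$ be the set of remaining marks. We seek product functions $P_x(S)$, $S\in\mathcal R$, with

$$
\sum_{S\in\mathcal R}P_x(S)\,\hat S=m(x):=(1,\lambda(x))-q\sum_{S\in\mathcal B\cup\{\emptyset\}}o(x)^S\hat S. \tag{19}
$$

Then $w_S=P_x(S)/q$ defines an mGLM with the prescribed rates and with $\gamma_S\equiv0$ on $\mathcal B$.

**Step 1: the constant part.** At $\varepsilon=0$, the right side of (19) is $\bar m=\sum_{S\in\mathcal R}\bar Q(S)\hat S$. By (9), $|\mathcal R|>2^{C-1}$. An affine hyperplane contains at most half the vertices of the cube, so the vectors $\hat S$, $S\in\mathcal R$, span $\mathbb R^{C+1}$.

Keep the terms of $\bar m$ that belong to one basis, and apply Carathéodory's theorem for cones to the rest. This writes $\bar m$ as a strictly positive combination over a spanning set $\mathcal R_0$ of at most $2C+2$ marks. Every vector near $\bar m$ is then also such a combination.

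**Step 2: the varying part.** We claim that

$$
m(x)=\bar m+\sum_{i=1}^nf_i(x)\,\eta_i,\qquad n\le CL+2d|\mathcal B|, \tag{20}
$$

where the $f_i$ are product functions with values in $(0,1)$, and the vectors $\eta_i$ tend to zero with $\varepsilon$.

By interpolation, $\lambda_c(x)-\lambda_c(0)$ is a polynomial of degree less than $L$ in $e^{a_c^\top x}$. The nodes do not depend on $\varepsilon$, so the coefficients tend to zero. For $S\in\mathcal B$, put $\delta=\sum_{c\in S}a_c$. Telescoping, and using $x_j=2^{x_j}-1$, gives

$$
o(x)^S-o(0)^S=o(0)^S\sum_{j=1}^d(e^{\varepsilon\delta_j}-1)(2^{x_j}-1)\,e^{\varepsilon\sum_{i<j}\delta_ix_i}.
$$

This is a combination of $2d$ uniformly bounded product functions with coefficients $O(\varepsilon)$. Rescaling the functions proves (20).

**Step 3: realizing each term with positive weights.** A product function $f$ with values in $(0,1)$ can be written as $\prod_j\varphi_j(x_j)$ with every $\varphi_j$ taking values in $(0,1)$. Then

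$$
1-f=\sum_{j=1}^df^{(j)},\qquad f^{(j)}=\varphi_1\cdots\varphi_{j-1}(1-\varphi_j).
$$

Each $f^{(j)}$ is a product function because the covariates are binary.

Let $\mathbf e_0=(2,1,\dots,1)$, and let $\mathbf e_c$ be the unit vector of neuron $c$. These form a basis of $\mathbb R^{C+1}$. Call $\hat S+\hat T$ the *type* of a pair $\{S,T\}$. Complementary sets have type $\mathbf e_0$. Two sets that partition the neurons other than $c$ have type $\mathbf e_0-\mathbf e_c$, and adding $c$ to both gives type $\mathbf e_0+\mathbf e_c$. For each of these types there are at least $2^{C-2}$ pairs, no two of which share a member.

Expand every $\eta_i$ in this basis. Treat each nonzero term as follows, always using fresh pairs and giving the stated weight to both members.

- For $\beta f\mathbf e_c$, put $|\beta|f$ on a pair of type $\mathbf e_0+\operatorname{sgn}(\beta)\mathbf e_c$. Put the weights $|\beta|f^{(j)}$ on $d$ pairs of type $\mathbf e_0$. The total contribution is $\beta f\mathbf e_c+|\beta|\mathbf e_0$.
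- For $\beta f\mathbf e_0$ with $\beta>0$, put $\beta f$ on one pair of type $\mathbf e_0$.
- For $\beta f\mathbf e_0$ with $\beta<0$, put the weights $|\beta|f^{(j)}$ on $d$ pairs of type $\mathbf e_0$. The total contribution is $\beta f\mathbf e_0+|\beta|\mathbf e_0$.

Including $\emptyset$, $\mathcal B$ and $\mathcal R_0$, the number of sets used is at most

$$
2(C+1)(d+1)n+|\mathcal B|+2C+3\ \le\ 10\,Cd^2(L+|\mathcal B|)\ \le\ 2^{C-2},
$$

where we used $d\ge C\ge2$. A fresh pair of the required type is therefore always available.

**Step 4: completion.** Give each unused mark the constant weight $\varepsilon$. What remains of (19) is independent of $x$ and tends to $\bar m$. For small $\varepsilon$, Step 1 supplies it with positive constant weights on $\mathcal R_0$.

For $S\in\mathcal R\setminus\mathcal R_0$, we have $P_x(S)\to0$, whereas $Q_x(S)\to\bar Q(S)>0$. Hence $P_x\ne Q_x$ for every $x$ once $\varepsilon$ is small. ∎

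#### Proof of Corollary 4.1

Take $\mathcal B=\mathcal K_r$. In both cases $d\le2C^2$, so $40Cd^2|\mathcal B|\le2^{C-1}$ for large $C$.

For (i), use (10) with $k=\lfloor C-5\log_2C\rfloor-10$ and $p=2k$. Then $L=2^{k+1}$ is admissible, and $40Cd^2L\le320\,C^52^k<2^{C-1}$. Thus (9) holds. The matrix $\varepsilon A^*$ is $2^k$-rich, and $2^k\ge2^{C-11}/C^5$.

For (ii), take $L=2^p$. Then $40Cd^2L\le40\,C^52^p<2^{C-1}$, so (9) holds. Choose a self-history matrix whose filters have distinct subset sums. On a small neighborhood of it, the interpolation nodes in Step 2 remain bounded and separated. One value of $\varepsilon$ therefore works throughout this neighborhood. Its image under multiplication by $\varepsilon$ is the required open set. ∎

#### Proof of Proposition 5

Each of the finitely many equations $\Lambda(x)=1$ defines a null set of parameters $(b,A)$. Outside their union, Theorem 1 applies at every history and gives the required neighborhood. The factors (2) of this model are the constants $\gamma_S$, which gives the description of $H_0^{(r)}$.

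We use the likelihood ratio theorem for finite Markov chains [20]. It applies to an irreducible chain whose transition probabilities have fixed support and are three times continuously differentiable on an open parameter set, with injective Jacobian. For a smooth submodel containing the true parameter, the deviance difference at consistent roots of the likelihood equations is asymptotically chi-square, with degrees of freedom equal to the codimension.

Here the histories form an irreducible aperiodic chain with fixed support, since every $P_x(S)$ is positive. The transition probabilities are analytic on $\Theta$. Eqs. (2) and (4) recover $(b,A,\gamma)$ smoothly from them, so the Jacobian is injective. The codimension of $H_0^{(r)}$ is $\binom Cr$. ∎
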